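# STOCHASTIC VARIATIONAL INEQUALITIES: A RANGE CONDITION FOR ERGODICITY

Claude

*Autonomous unpublished manuscript*

Let $H$ be a separable real Hilbert space and $T$ a set-valued map from $H$ to $H$ such that

$$(1)\qquad T\text{ is maximal monotone and }\operatorname{Dom}T\text{ lies in no closed affine hyperplane.}$$

We write $G$ for its graph, $K$ for the closure of its domain, and $S(t)$ for the semigroup on $K$ defined by $u'+T(u)\ni0$. We wish to decide, from $T$ alone, whether the *stochastic variational inequality*

$$(2)\qquad dX+T(X)\,dt\ni dW,\qquad X_0=x\in K,$$

has an invariant probability measure. Here $W$ is a Wiener process whose covariance $Q$ has finite trace. The noise is *nondegenerate* if $Q$ is injective. The solution $X^x_t$ is constructed in Proposition 4, and $P_t(x,\cdot)$ denotes its law.

Our criterion concerns the maps of the following form:

$$(3)\quad\begin{cases}T=A+\partial V,\text{ with }A\text{ monotone and }V\text{ proper, convex, lower semicontinuous,}\\ \emptyset\ne O\cap\operatorname{Dom}V\subset\operatorname{Dom}A\ \text{ for some open set }O.\end{cases}$$

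They include the maps of Aubin (1983), for which $\operatorname{Dom}V\subset\operatorname{Dom}A$. In finite dimension they include *every* map satisfying (1).$^{(1)}$

For his maps, Aubin solved the inclusion $0\in T(x)$ under the condition $0\in\operatorname{Int}(\operatorname{Dom}V^*+A\operatorname{Dom}V)$. When $A=0$ and $H=\mathbb R^n$, this says exactly that the Gibbs density $e^{-V}$ is integrable. In general it does not give an invariant probability: the rotation of the plane by a right angle is monotone and onto, but the variance of $X_t$ grows linearly. What is missing is a test of the same sum at imaginary shifts of $A$. For real $\omega$ we set

$$(4)\qquad R(\omega):=\operatorname{Dom}V^*+(A+i\omega)(\operatorname{Dom}V\cap\operatorname{Dom}A)\ \subset\ H_{\mathbb C}:=H+iH .$$

The scalar product is extended bilinearly to $H_{\mathbb C}$.

**Theorem 1.** Under assumptions (1) and (3), the following are equivalent.$^{(2)}$

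i) $0\in\operatorname{Int}R(0)$ in $H$, and for every $\omega>0$ the complex affine hull of $R(\omega)$ is $H_{\mathbb C}$.

ii) There is a ball which, for each bounded $E\subset K$, contains $S(t)E$ for all large $t$.

iii) For every $Q$ of finite trace, (2) has an invariant probability.

In that case there are, for each $Q$, constants $\lambda,C>0$ such that all invariant probabilities satisfy $\int e^{\lambda|x|}d\mu\le C$.

If moreover $(I+T)^{-1}$ maps bounded sets to relatively compact sets, these properties are also equivalent to each of the following.

iv) For one nondegenerate noise, (2) has an invariant probability.

v) No $\xi\ne0$ in $H$ satisfies $\langle p,\xi\rangle\le0$ for all $p\in\operatorname{Im}T$, and for no $\omega>0$ and $\zeta\ne0$ in $H_{\mathbb C}$ is $\langle p+i\omega x,\zeta\rangle$ constant over $(x,p)\in G$. ▲

The equivalence of i), ii) and iii) uses no compactness, coercivity or growth condition. The next theorem shows that, for nondegenerate noise, existence already forces all trajectories to come together. It does not need (3).

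**Theorem 2.** Assume (1), and let the noise be nondegenerate. If (2) has an invariant probability $\mu$, then it has only one, the support of $\mu$ is $K$, and

$$(5)\qquad\forall x,y\in K,\qquad |X^x_t-X^y_t|\to0\quad\text{almost surely.}$$

In particular, $P_t(x,\cdot)$ converges weakly to $\mu$ for every $x\in K$. ▲

**Corollary 3.** Let $T$ be a maximal monotone map on $\mathbb R^n$ whose domain has an interior point.

a) Let $Q$ be invertible. An invariant probability $\mu$ exists if and only if v) holds. Then (5) holds, and there are $C,\lambda,\kappa>0$ such that

$$(6)\qquad \|P_t(x,\cdot)-\mu\|_{TV}\le Ce^{\lambda|x|-\kappa t}\qquad(x\in K,\ t\ge0).$$

b) Let $Q$ be arbitrary. The invariant probabilities form a nonempty tight family if and only if v) holds. In particular, a unique invariant probability always has an exponential moment. ▲

Here are two instances.

- Let $K\subset\mathbb R^n$ be closed and convex with nonempty interior and barrier cone $b(K)$. Let $T(x)=Mx-f+N_K(x)$, with $M$ a monotone matrix. Then i) means that $f\in\operatorname{Int}(b(K)+MK)$ and that no eigenvector of $M$ with nonzero purely imaginary eigenvalue lies in the complexified lineality space of $K$.
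- Consider the system $du=(\Delta u-a(u))\,dt+dW$ on a smooth bounded connected domain, with Neumann conditions and $a:\mathbb R^m\to\mathbb R^m$ monotone and Lipschitz. Here $\operatorname{Dom}V^*$ consists of the functions of mean zero, so only the means of $a(u)+i\omega u$ matter in i). With nondegenerate noise, the system therefore has an invariant probability exactly when $a$ itself satisfies v).

**Remark.** Neither extra hypothesis of Theorem 1 can be dropped. On complex $\ell^2$, viewed as a real space, $T=\operatorname{diag}(ik+1/k)$ has compact resolvent and satisfies i) with $V=0$. Yet it has no invariant probability for $Q=\operatorname{diag}(k^{-2})$. The bounded map $\operatorname{diag}(1/k)$ satisfies (3), and satisfies iv) with $Q=\operatorname{diag}(k^{-3})$, but fails i).

For linear maps, i) is a spectral condition in the form given by Hautus (1969), and the equivalence of ii) and iii) follows from the theorem of Datko (1970); see Da Prato–Zabczyk (1996). For subdifferentials, Haraux (1978) used the interior of the range to obtain bounded and periodic solutions. For nonlinear monotone drifts, ergodicity has been proved under coercivity, compactness or strengthened monotonicity: see Cépa–Jacquot (1998), Ren–Wu–Zhang (2010), Liu–Tölle (2011), Gess–Tölle (2014) and Barrera–Tölle (2024). Those conditions are sufficient ones. We know of no earlier necessary and sufficient condition for general monotone drifts, even in the plane. Property (5) has been studied for reflected Brownian motion by Burdzy–Chen–Jones (2006), and under stability and contraction hypotheses by Flandoli–Gess–Scheutzow (2017). Theorem 2 asks for no strict monotonicity anywhere.

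The proofs rest on three propositions. The first defines the solution of (2) by approximating the noise. Its method is that of Răşcanu (1996) and Cépa (1998), and in finite dimension it gives Cépa's solution. We use the deterministic theory of Brézis (1973) freely, and write $\theta_sW:=W_{s+\cdot}-W_s$.

**Proposition 4.** Assume (1). The approximation below defines continuous adapted processes $X^x_t=\Phi_t(x,W)$ in $K$, equal to $S(t)x$ when $W=0$. Almost surely, $|X^x_t-X^y_t|$ is nonincreasing for all $x,y$. For each $s$, almost surely, $\Phi_{t+s}(\cdot,W)=\Phi_t(\Phi_s(\cdot,W),\theta_sW)$. If $(W,\tilde W)$ is a Wiener process in $H\times H$, the corresponding solutions satisfy

$$(7)\qquad |X_t-\tilde X_t|^2\le|x-\tilde x|^2+2\int_0^t\langle X-\tilde X,d(W-\tilde W)\rangle+\mathbb E|W_t-\tilde W_t|^2 .$$

**Proof.** a) By (1), the space $H_0:=\operatorname{span}(\operatorname{Dom}T-\operatorname{Dom}T)$ is dense. Let $F\subset H_0$ have finite dimension, with orthogonal projection $\pi$ and unit ball $B_F$. The convex hull of some finite subset of $\operatorname{Dom}T$ contains a set $b+2rB_F$ with $r>0$. Monotonicity against these finitely many points gives

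$$2r|\pi p|\le\langle p,x-b\rangle+C(1+|x|)\qquad\text{for }(x,p)\in G.$$

For $x\in\operatorname{Dom}T$ and a smooth $F$-valued $w$ with $w(0)=0$, let $u=\Gamma(x,w)$ solve $u'+T(u)\ni w'$, $u(0)=x$. Put $k:=x+w-u$, so that $k'\in T(u)$. On an interval starting at $s$ on which $|w-w(s)|\le r$,

$$\tfrac12\tfrac d{dt}|u-b-w+w(s)|^2\le-r|\pi k'|+C(1+|u|).$$

By Gronwall's lemma, $u$ and the variation of $\pi k$ on $[0,t]$ are bounded in terms of $t$, $|x|$ and the modulus of continuity of $w$. For two solutions, monotonicity gives

$$(8)\qquad |x-\tilde x-k(t)+\tilde k(t)|^2\le|x-\tilde x|^2+2\int_0^t\langle w-\tilde w,d\pi(k-\tilde k)\rangle .$$

Hence $\Gamma$ extends continuously, for locally uniform convergence, to all $x\in K$ and all continuous $F$-valued $w$ with $w(0)=0$. Inequality (8), the flow property and the decrease of distances pass to the limit.

b) Suppose that the inputs are adapted and $F$-valued and that $Z:=w-\tilde w$ is a Wiener process. Put $\Delta:=x-\tilde x-k+\tilde k$, so that $u-\tilde u=\Delta+Z$. Since $\pi\Delta$ has finite variation, Itô's formula applies to $2\langle\Delta,Z\rangle+|Z|^2$. Adding the result to (8) gives (7) for these inputs. The Burkholder–Davis–Gundy inequality then gives $\mathbb E\sup_{[0,t]}|u-\tilde u|^2\le C\,\mathbb E|Z_t|^2$ when $x=\tilde x$.

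Take increasing finite-dimensional spaces $F_n\subset H_0$ with dense union. Then $\Gamma(x,\pi_nW)$ is Cauchy in this norm, and its limit $\Phi(x,W)$ does not depend on the $F_n$. We choose them so that $\sum_n(\operatorname{tr}(I-\pi_n)Q)^{1/2}<\infty$. The convergence is then almost sure, and it holds for all $x$ at once because the maps are nonexpansive in $x$. All the assertions pass to the limit. ∎

Thus $X^x$ and the pair $(X^x,X^y)$ are Feller Markov processes. If an invariant probability exists, comparison with a stationary solution shows that

$$(9)\qquad \lim_{N\to\infty}\ \sup_t\ \mathbb P(|X_t^x|>N)=0\qquad\text{for every }x\in K.$$

We turn to the consequences of i). Assume (3), and let $(x,p)\in G$, $y\in\operatorname{Dom}V$, $a\in A(y)$ and $q\in\operatorname{Dom}V^*$. Write $p=a'+q'$ with $a'\in A(x)$ and $q'\in\partial V(x)$. The monotonicity of $A$, Fenchel's inequality and the identity $V(x)+V^*(q')=\langle q',x\rangle$ give

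$$(10)\qquad \langle a+q,x\rangle+\langle p,y\rangle\le\langle p,x\rangle+\langle a,y\rangle+V(y)+V^*(q).$$

This is the estimate behind the theorems of Brézis–Haraux (1976) and Aubin (1983).

Whenever $T$ has a zero, we translate it to the origin, move a linear term from $A$ to $V$ and add a constant to $V$, so that

$$(11)\qquad 0\in A(0),\qquad V\ge V(0)=0,\qquad V^*\ge V^*(0)=0 .$$

None of i)–v) is affected. Now $0\in R(\omega)$, so its affine hull is its linear span. We set

$$K_n:=\{y:|y|\le n,\ V(y)\le n\},$$

$$G_n:=\{(y,a+q):\ y\in K_n,\ a\in A(y),\ |a|\le n,\ |q|\le n,\ V^*(q)\le n\},$$

$$\sigma_n(x,p):=\sup_{(y,v)\in G_n}\big(\langle v,x\rangle+\langle p,y\rangle\big).$$

These functions are sublinear, increase with $n$, and satisfy $0\le\sigma_n(x,p)\le2n|x|+n|p|$. By (10),

$$(12)\qquad \sigma_n(x,p)\le\langle p,x\rangle+n^2+2n\qquad\text{for }(x,p)\in G .$$

So the dissipation $\langle p,x\rangle$ controls a *convex* function, to which harmonic analysis can be applied.

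**Proposition 5.** Assume (3), (11) and i). There are $n$ and $C$ such that

$$(13)\qquad \forall z\in W^{1,1}(\mathbb R;H),\qquad \|z\|_1\le C\,\Sigma_n(z),\quad\text{where }\ \Sigma_n(z):=\int_{\mathbb R}\sigma_n(z,-z')\,dt .$$

**Proof.** Call a quantity *controlled* if it is at most $C\Sigma_n(z)$ for some $C$ and $n$ independent of $z$. By Jensen's inequality, $\Sigma_n(k*z)\le\|k\|_1\Sigma_n(z)$ for integrable $k\ge0$. We also use Bernstein's inequality: if $w\in L^1$ has spectrum in $[\omega-\eta,\omega+\eta]$, then $\|w'-i\omega w\|_1\le C_0\eta\|w\|_1$.

a) *Static estimates.* For $x,p\in H_{\mathbb C}$ put $\rho_n(x,p):=\sup_{G_n}|\langle v,x\rangle+\langle p,y\rangle|$. For each real $\omega$ there are $n$ and $\delta>0$ such that

$$(14)\qquad \delta|x|\le\sigma_n(x,0)\ \text{ on }H,\qquad\delta|\zeta|\le\rho_n(\zeta,i\omega\zeta)\ \text{ on }H_{\mathbb C}.$$

If the first estimate failed, we could find $x_n$ with $|x_n|=n$ and $\sigma_n(x_n,0)\le1$. Then $\langle v,x_n\rangle$ would be bounded above for each $v$ in the neighbourhood $R(0)$ of the origin, contrary to the uniform boundedness theorem. The second estimate is proved in the same way, because $R(\omega)$ spans $H_{\mathbb C}$. For $\omega<0$ this last fact follows by conjugation.

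b) *Low frequencies.* Let $k_0$ be the average of the Fejér kernel $(1-\cos t)/(\pi t^2)$ and its translate by $\pi$. Put $k(t):=\eta k_0(\eta t)$. This kernel has integral one, has spectrum in $[-\eta,\eta]$, and satisfies $k(t)\ge c_\eta/(1+t^2)$ with $c_\eta>0$. By (14),

$$\delta\|k*z\|_1\le\Sigma_n(k*z)+n\|(k*z)'\|_1\le\Sigma_n(z)+nC_0\eta\|k*z\|_1 .$$

Fix $\eta$ so small that the last term is absorbed. Then $\|k*z\|_1$ and $\|(k*z)'\|_1$ are controlled. Hence so is $\Sigma_l(-k*z)$ for each $l$.

c) *Kernels of either sign.* Let $m$ be real with $|m(t)|\le C/(1+t^2)$. Then $m+ck\ge0$ for some $c>0$, and

$$m*z=(m+ck)*z+c\,(-k*z).$$

Thus $\Sigma_l(m*z)$ is controlled for each $l$. If $m$ is complex with the same decay, we apply this to $\pm\operatorname{Re}m$ and $\pm\operatorname{Im}m$. It follows that $\int\rho_l(m*z,-(m*z)')$ is controlled.

d) *Bounded frequencies.* Fix $\omega$ and take $n,\delta$ from (14) for $-\omega$. If $m$ is a Schwartz function and $w:=m*z$, then

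$$\delta\|w\|_1\le\int\rho_n(w,-w')+n\|w'-i\omega w\|_1 .$$

The last term is absorbed when the spectrum of $m$ lies in a small enough interval around $\omega$. A partition of unity, as in Wiener's Tauberian theorem, now shows that $\|m*z\|_1$ is controlled whenever $\hat m\in C_c^\infty(\mathbb R)$.

e) *High frequencies.* Here we use the domain condition in (3). Let $\gamma\ge0$ be the support function of $K_1$. Choose $l\ge1$ with $K_l\cap O\ne\emptyset$. This set is a Baire space, and it is covered by the sets

$$E_n:=\{y\in K_l:\ A(y)\text{ has an element of norm}\le n\},\qquad n\ge l.$$

So the closure of some $E_n$ contains a nonempty relatively open subset of $K_l$. As $K_l$ is bounded and convex and contains $K_1$, that closure contains a set $y_0+\varepsilon K_1$ with $\varepsilon>0$. For $y\in E_n$ we have $\langle p,y\rangle\le\sigma_n(x,p)+n|x|$. Therefore

$$\langle p,y_0\rangle+\varepsilon\gamma(p)\le\sigma_n(x,p)+n|x| .$$

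Since $\int z'=0$, this gives

$$(15)\qquad \varepsilon\int\gamma(-z')\le\Sigma_n(z)+n\|z\|_1 .$$

Next, every unit vector can be written $y+q$ with $q\in\partial V(y)$. Then $0\le V(y)+V^*(q)=\langle y,q\rangle\le1/4$, so $y\in K_1$ and $(0,q)\in G_1$. Consequently

$$(16)\qquad |x|\le\gamma(x)+\sigma_n(x,p)\qquad\text{for all }x,p\in H.$$

Put $s:=\varepsilon/(4n)$ and $m_s:=s^{-1}\mathbf 1_{[-s,0]}$. We have

$$(z-m_s*z)(t)=\int_0^s(1-r/s)\,(-z'(t+r))\,dr .$$

By (16), the sublinearity of $\gamma$ and (15),

$$\|z-m_s*z\|_1\le\tfrac14\|z\|_1+2\Sigma_n(z)+\Sigma_n(-m_s*z).$$

The last term is controlled by c). Finally, choose $m$ with $\hat m\in C_c^\infty$ and $\|m-m_s\|_1\le1/4$. Then $\|m_s*z\|_1\le\frac14\|z\|_1+\|m*z\|_1$, and the last term is controlled by d). Adding the two estimates proves (13). ∎

The third proposition shows that when i) fails, there are almost undamped motions of any amplitude. For a maximal monotone $T$ with $0\in T(0)$ we put

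$$s_l(x,p):=\sup\{\langle v,x\rangle+\langle p,y\rangle:\ (y,v)\in G,\ |y|\le l,\ |v|\le l\}\ \ge0 .$$

**Proposition 6.** a) Assume (1), (3) and (11), and suppose that i) fails. There are $\omega\ge0$ and unit vectors $\zeta_n\in H_{\mathbb C}$, real if $\omega=0$, such that $d_n(t):=\operatorname{Re}(\zeta_ne^{i\omega t})$ satisfies

$$(17)\qquad \sup_t s_l(d_n(t),-d_n'(t))\to0\qquad\text{for every }l.$$

b) Let $T$ be maximal monotone with $0\in T(0)$, and let such a sequence satisfy (17). Then $\langle d_n,d_n'\rangle\to0$ uniformly. For every $\Lambda>0$ there are trajectories $u_n$ of $S$ with $u_n-\Lambda d_n\to0$ uniformly on bounded intervals. If $(I+T)^{-1}$ is compact, then $(\zeta_n)$ is relatively compact.

**Proof.** a) We begin with a general fact. Let $M$ be maximal monotone with $0\notin\operatorname{Int}\operatorname{Im}M$. Then there are unit vectors $\xi_n$ such that

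$$(18)\qquad \langle v,\xi_n\rangle\le o(1),\quad\text{uniformly for }(y,v)\text{ in bounded subsets of the graph of }M.$$

Indeed, take $h_n\to0$ outside $\operatorname{Im}M$. The solutions of $h_n\in\varepsilon x+M(x)$ are unbounded as $\varepsilon\to0$, since a weak limit would solve $h_n\in M(x)$. Choose one, $x_n$, with $\varepsilon\le1$ and $|x_n|\ge n$. Monotonicity gives $\langle v-h_n,x_n-y\rangle\le|y|^2/4$. So $\xi_n:=x_n/|x_n|$ satisfies (18).

If $0\notin\operatorname{Int}\operatorname{Im}T$, this proves a) with $\omega=0$. Otherwise $0\in\operatorname{Int}R(0)$, so $R(\omega)$ fails to span $H_{\mathbb C}$ for some $\omega>0$. Define on $H^3$, with indices modulo 3,

$$M(x)_j:=T(x_j)+\frac{\omega}{\sqrt3}(x_{j+1}-x_{j-1}).$$

This map is maximal monotone, because the second term is bounded, linear and skew. Let $\alpha:=e^{2\pi i/3}$. If $h\in M(x)$, there are $p_j\in T(x_j)$ with

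$$\sum_j\alpha^{-j}h_j=\sum_j\alpha^{-j}(p_j+i\omega x_j)\in\operatorname{span}R(\omega).$$

The left side defines a real linear map of $H^3$ onto $H_{\mathbb C}$. Hence $0\notin\operatorname{Int}\operatorname{Im}M$, and (18) applies.

Write the components of $\xi_n$ as $b_n+d_n(t_j)$, where $b_n\in H$, $d_n(t)=\operatorname{Re}(\zeta_ne^{i\omega t})$ and $t_j=2\pi j/(3\omega)$. Testing (18) on points with a single nonzero component gives

$$s_l\big(b_n+d_n(t_j),-d_n'(t_j)\big)\to0\qquad\text{for all }j,l.$$

Summing over $j$, we get $s_l(b_n,0)\to0$. Since $0\in\operatorname{Int}\operatorname{Im}T$, the argument for (14) gives $s_l(\cdot,0)\ge\delta|\cdot|$ for some $l$. So $b_n\to0$ and $|\zeta_n|^2\to2/3$. Every $e^{i\omega t}$ is a combination of $1,\alpha,\alpha^2$ with coefficients in $[0,2]$. Sublinearity then gives (17), after normalizing $\zeta_n$.

b) Put $x_n:=\Lambda d_n$ and $p_n:=-x_n'$. Define $(y_n(t),v_n(t))\in G$ by $y_n+v_n=x_n+p_n$. These points are bounded, and $\langle v_n,y_n\rangle\ge0$. By (17), uniformly in $t$,

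$$|x_n-y_n|^2=|p_n-v_n|^2=-\langle p_n-v_n,x_n-y_n\rangle\le\Lambda^2\langle d_n,d_n'\rangle+o(1).$$

The function $\langle d_n,d_n'\rangle$ is a sinusoid of mean zero. Being bounded below by $-o(1)$, it tends to zero uniformly. So do $x_n-y_n$ and $p_n-v_n$. If $(I+T)^{-1}$ is compact, the $y_n(t)$ stay in a compact set, and so $(\zeta_n)$ is relatively compact.

Finally let $u_n(t):=S(t)y_n(0)$. Then $|u_n|\le|y_n(0)|$ and $|u_n'|\le|v_n(0)|$ are bounded. By monotonicity,

$$\tfrac12\tfrac d{dt}|u_n-x_n|^2=\langle u_n'+v_n,u_n-y_n\rangle+o(1)\le o(1).\qquad∎$$

**Proof of Theorem 1.**

a) *i) implies ii).* Let $0\in\varepsilon x_\varepsilon+T(x_\varepsilon)$ with $0<\varepsilon\le1$. By (10), $\langle v,x_\varepsilon\rangle$ is bounded above for each $v\in R(0)$. So $x_\varepsilon$ is bounded, and a weak limit as $\varepsilon\to0$ is a zero of $T$. We may therefore assume (11).

Let $u(t)=S(t)x$ with $x\in\operatorname{Dom}T$. Its norm is nonincreasing. For $t>2$, let $\chi$ be the trapezoidal function supported by $[0,t]$ and equal to $1$ on $[1,t-1]$. Applying (13) to $z=\chi u$ and using (12), we obtain

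$$(t-2)\,|S(t)x|\le C\big(\tfrac12|x|^2+2n|x|+(n^2+2n)t\big).$$

This extends to $x\in K$ by density. So ii) holds with the radius $C(n^2+2n)+1$.

b) *ii) implies iii) and the moment bound.* The orbits of $S$ are bounded, so $T$ has a zero,$^{(3)}$ which we take to be $0$. Choose $r,\tau>0$ such that $|S(\tau)x|\le r$ when $|x|\le r+1$. For larger $x$, comparison with $(r+1)x/|x|\in K$ gives $|S(\tau)x|\le|x|-1$. By iteration,

$$(19)\qquad |S(t)x|\le\max(|x|+1-t/\tau,\ r).$$

Let $q>0$ satisfy $q\ge\operatorname{tr}Q$, fix $t>0$, and put $Y_s:=X_s^x-S(s)x$. By (7),

$$\Theta_s:=qt+qs+2\int_0^s\langle Y,dW\rangle\ \ge\ qt+|Y_s|^2 .$$

Itô's formula for $\sqrt\Theta$ gives $|Y_t|\le\frac32\sqrt{qt}+M_t$, where $M$ is a continuous martingale starting at $0$ with $\langle M\rangle_t\le qt$. Hence, for $\lambda>0$,

$$\mathbb Ee^{\lambda|Y_t|}\le\exp\big(\tfrac32\lambda\sqrt{qt}+\tfrac12\lambda^2qt\big)\le4e^{\lambda^2qt}.$$

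Take $\lambda<1/(q\tau)$ and $\Psi(x):=e^{\lambda|x|}$. By (19),

$$P_t\Psi\le4e^{\lambda^2qt}\big(e^{\lambda-\lambda t/\tau}\,\Psi+e^{\lambda r}\big).$$

For some $t$ the coefficient of $\Psi$ is at most $1/2$. Iterating, we find $\kappa,C>0$ with

$$(20)\qquad P_t\Psi\le Ce^{-\kappa t}\Psi+C\qquad(t\ge0).$$

If $\mu$ is invariant, then $\int\min(\Psi,N)\,d\mu\le\int\min(Ce^{-\kappa t}\Psi+C,N)\,d\mu$. Letting $t\to\infty$ and then $N\to\infty$ gives $\int\Psi\,d\mu\le C$.

In infinite dimension (20) does not by itself give tightness, so we obtain existence from a fixed point. Let $W$ be the canonical two-sided Wiener process and $\mathcal F_0$ its past at time $0$. On the closed convex subset $L^2(\mathcal F_0;K)$ of the Hilbert space $L^2(\mathcal F_0;H)$, set

$$\mathcal S_t\xi:=\Phi_t(\xi\circ\theta_{-t},\theta_{-t}W).$$

By Proposition 4 this is a semigroup of nonexpansive maps. By (20) the orbit of $0$ is bounded. So there is a common fixed point $\xi$.$^{(3)}$ Since $\xi\circ\theta_{-t}$ has the law of $\xi$ and is independent of the increments of $W$ on $[-t,0]$, that law is invariant.

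c) *iii) implies i).* For $Q=0$, (9) shows that the orbits of $S$ are bounded. So we may assume (11). Suppose that i) fails, and take $d_n,u_n$ from Proposition 6. Write $X:=X^0$ and fix $t$. Inequality (7), with $\tilde X=u_n$ and $\tilde W=0$, gives

$$2|u_n(t)|\,|X_t|\ge|u_n(t)|^2-|u_n(0)|^2+2\int_0^t\langle u_n-X,dW\rangle-t\operatorname{tr}Q .$$

Here $|u_n(t)|\le\Lambda+o(1)$, $|u_n(t)|^2-|u_n(0)|^2\to0$ and $\mathbb E|X_s|^2\le s\operatorname{tr}Q$. Divide by $2\Lambda$, let $n\to\infty$, and then let $\Lambda\to\infty$. We obtain

$$(21)\qquad \mathbb E\Big(\int_0^t\langle d_n,dW\rangle-|X_t|\Big)^+\to0,\quad\text{uniformly when }\operatorname{tr}Q\text{ stays bounded.}$$

Write $W=B\mathcal W$, where $\mathcal W$ is a cylindrical Wiener process on $\ell^2$ and $B:\ell^2\to H$ is a Hilbert–Schmidt operator. The sets

$$\mathcal B_N:=\{B:\ \mathbb P(|X_t|>N)\le1/4\ \text{ for all }t\}$$

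are closed by (7). By iii) and (9) they cover the Hilbert–Schmidt space. So some $\mathcal B_N$ contains a closed ball, with centre $B_0$ and radius $\varepsilon>0$.

Choose real unit vectors $\xi_n$ with $|\langle\xi_n,\zeta_n\rangle|^2\ge1/2$. Let $t$ be a multiple of $2\pi/\omega$, or arbitrary if $\omega=0$. Then $\int_0^t\langle\xi_n,d_n\rangle^2\ge t/4$. Let $e_1$ be a unit vector of $\ell^2$. By the parallelogram law, for one of the two operators $B_0\pm\varepsilon\langle e_1,\cdot\rangle\xi_n$, the centred Gaussian variable $\int_0^t\langle d_n,dW\rangle$ has variance at least $\varepsilon^2t/4$. Fix $t$ so large that any such variable exceeds $N+1$ with probability at least $1/3$. For large $n$, (21) then gives $\mathbb P(|X_t|>N)>1/4$, a contradiction.

d) *The compact case.* Clearly iii) implies iv).

Suppose that v) fails. Put $d(t):=\xi$ or $d(t):=\operatorname{Re}(\zeta e^{-i\omega t})$, according to the case. Then $\langle p,d(t)\rangle-\langle x,d'(t)\rangle\le c(t)$ on $G$, where $c$ is zero or a sinusoid of mean zero. For smooth inputs this gives $\langle u,d\rangle'\ge\langle w',d\rangle-c$. Integrating by parts and passing to the limit in Proposition 4, we get

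$$(22)\qquad \langle X^x_t,d(t)\rangle\ge\langle x,d(0)\rangle-C+\int_0^t\langle d,dW\rangle .$$

If $Q$ is injective, the variance of the last term tends to infinity, and (9) fails. Thus iv) implies v).

It remains to show that v) fails when i) does. Suppose first that $T$ has a zero, and assume (11). By Proposition 6, a subsequence of $\zeta_n$ converges to a unit vector $\zeta$. By (17),

$$\operatorname{Re}\big(e^{i\omega t}\langle v-i\omega y,\zeta\rangle\big)\le0\qquad\text{for all }t\text{ and all }(y,v)\in G.$$

If $\omega=0$, the real vector $\zeta$ violates v). If $\omega>0$, then $\langle v+i\omega y,\bar\zeta\rangle=0$ on $G$, and v) fails again.

Suppose now that $T$ has no zero. Take $\xi_n$ from (18) with $M=T$, converging weakly to some $\xi$. Then $\langle v,\xi\rangle\le0$ on $\operatorname{Im}T$, and we need only check that $\xi\ne0$. Fix $(y_0,v_0)\in G$. If $\xi=0$, the constant functions $d_n=\xi_n$ satisfy (17) for the map $T(y_0+\cdot)-v_0$. By Proposition 6 b) they are relatively compact. This is impossible for a weakly null sequence of unit vectors. ∎

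**Proof of Theorem 2.**

a) *Fast translations.* For $h\in H$, let $\Pi_hx$ be the value at time $1$ of the solution of $v'+N_K(v)\ni h$, $v(0)=x$. Its value at time $t$ is $\Pi_{th}x$, and $\Pi_{z-y}y=z$ for $y,z\in K$. We claim that

$$(23)\quad\begin{cases}\text{if a closed set }Z\text{ contains }(X_s^x,X_s^y)\text{ almost surely for each }s>0,\\ \text{then it contains }(\Pi_hx,\Pi_hy)\text{ for every }h\in H.\end{cases}$$

Since $\Pi_h$ depends continuously on $h$, we may take $h$ in the dense space $\operatorname{Im}Q^{1/2}$. Let $\tilde X$ be the solution driven by $W_t+\min(t/s,1)h$. By the Cameron–Martin theorem, $(\tilde X^x_s,\tilde X^y_s)\in Z$ almost surely.

Let $v_s$ solve $v'+sT(v)\ni h$, $v(0)=x$. Part b) of the proof of Proposition 4 and Fatou's lemma give $\mathbb E|\tilde X^x_s-v_s(1)|^2\le s\operatorname{tr}Q$. Moreover $v_s(1)\to\Pi_hx$ as $s\to0$.$^{(4)}$ The same holds for $y$, which proves (23).

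b) *Uniqueness.* This step is the usual argument for equicontinuous semigroups; compare Komorowski–Peszat–Szarek (2010). By the Feller property, a solution starting in the support of an invariant probability lies in it almost surely at each time. By (23), that support is $K$.

By the ergodic decomposition, there is an ergodic invariant probability $\mu$. For bounded Lipschitz $\varphi$, the functions $t^{-1}\int_0^tP_s\varphi\,ds$ converge to $\int\varphi\,d\mu$ in $L^2(\mu)$. They have a common Lipschitz constant, so they converge at every point of $K$. Thus

$$(24)\qquad \frac1t\int_0^tP_s(x,\cdot)\,ds\to\mu\quad\text{weakly, for every }x\in K,$$

and $\mu$ is the only invariant probability.

c) *No two trajectories keep their distance.* For $r>0$, let $Z_r$ be the set of pairs $(x,y)$ such that almost surely $|X_t^x-X_t^y|=r$ for all $t\ge0$. It is closed. By the Markov property, it satisfies the hypothesis of (23) at each of its points. We show that it is empty.

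Let $(x,y)\in Z_r$, $e:=x-y$, $z\in K$ and $h:=z-y$. Put $v(t):=\Pi_{th}x$. By (23), $(v(t),y+th)\in Z_r$ for $0\le t\le1$. For almost every $t\in\,]0,1[$, the vector $\nu:=h-v'(t)$ belongs to $N_K(v(t))$. Differentiating the constant distance gives

$$\langle\nu,v(t)-y-th\rangle=0 .$$

So the linear form $\langle\nu,\cdot\rangle$ attains its maximum over $K$ both at $v(t)$ and at $y+th$. The first fact gives $\langle\nu,v'(t)\rangle=0$, and the second gives $\langle\nu,h\rangle=0$. Hence $\nu=0$ and $v(1)=z+e$. We have proved that

$$\forall z\in K,\qquad(z+e,z)\in Z_r .$$

In particular all the points $y+je/2$, $j\in\mathbb N$, belong to $K$. Let $Y_j$ be the solutions issued from them. Almost surely, at all times, $|Y_{j+1}-Y_j|\le r/2$ and $|Y_{j+2}-Y_j|=r$. In a Hilbert space this forces all the differences $Y_{j+1}-Y_j$ to be equal. Thus $|Y_{2N}-Y_0|=Nr$ at all times.

Fix an open ball of $\mu$-measure greater than $1/2$. By (24), at some time it contains both $Y_0$ and $Y_{2N}$ with positive probability. Its diameter is then at least $Nr$ for every $N$, which is absurd.

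d) *Conclusion.* Fix $x,y$ and let $\ell:=\lim|X_t^x-X_t^y|$. By (24), the averages over $[0,n]$ of the laws of $(X^x_t,X^y_t)$ are tight. A limit $m$ is invariant for the pair process, and $\int|x'-y'|\,dm=\mathbb E\ell$. Distances never increase, so invariance implies that $m$-almost every pair keeps its distance almost surely. By c), $m$ is carried by the diagonal. Hence $\ell=0$ almost surely, which is (5). Integrating in $y$ with respect to $\mu$ gives the convergence of $P_t(x,\cdot)$. ∎

**Proof of Corollary 3.** Theorem 1 applies in full, with $V=0$.

a) Only (6) remains to be proved. We use the coupling of Arnaudon–Thalmaier–Wang (2006). Fix $t,\eta>0$, and put $c:=|x-y|/t$ and $X:=\Gamma(x,W)$. Solve

$$Y=\Gamma\Big(y,W+\int_0^\cdot g\Big),\qquad g:=c\,\frac{X-Y}{\max(|X-Y|,\eta)} .$$

Picard iteration applies, because a change in $g$ changes $Y$ by at most its $L^1$ norm. By monotonicity, $|X-Y|$ is nonincreasing, and it decreases at rate at least $c$ while it exceeds $\eta$. So $|X_t-Y_t|\le\eta$. Apply Girsanov's theorem and the Cauchy–Schwarz inequality, and let $\eta\to0$. For bounded Lipschitz $\varphi$, and then for bounded Borel $\varphi$, we get

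$$(P_t\varphi(x))^2\le L\,P_t(\varphi^2)(y),\qquad L:=\exp(\|Q^{-1}\|\,|x-y|^2/t).$$

Taking indicators gives $\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}\le1-1/(4L)$. Together with (20), this is the hypothesis of Harris's theorem,$^{(5)}$ which yields (6).

b) If v) holds, Theorem 1 gives existence and a uniform exponential moment, hence tightness.

Suppose that v) fails and that an invariant probability exists. By (9), the variance $\int_0^t\langle Qd,d\rangle$ in (22) is bounded. As $d$ is periodic, it vanishes. We can make $\langle x,d(0)\rangle$ as large as we please without changing $C$. In the first case of v), take $x=(I+T)^{-1}(N\xi)$. In the second, $\langle x,\zeta\rangle$ is unbounded on $\operatorname{Dom}T$, for otherwise $\langle x+p,\zeta\rangle$ would be bounded on $G$, although $I+T$ is onto. We then multiply $\zeta$ by a suitable number of modulus one.

So for each $N$ some solution satisfies $|X_t^x|\ge N$ for all $t$. By (9), the time averages of its laws have a limit point. This is an invariant probability carried by $\{|x|\ge N\}$. Hence the invariant probabilities do not form a tight family. ∎

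## Notes

(1) Aubin assumes that $A$ is monotone and finitely upper semicontinuous on $\operatorname{Dom}V$, with nonempty bounded closed convex values. His Corollary 3 c), applied to $I+A$, shows that $A+\partial V$ is then maximal monotone. In finite dimension, the domain of a maximal monotone map contains the interior of its convex hull. So (1) implies (3) with $V=0$ and $A=T$.

(2) If $A$ is $\beta$-monotone, Aubin's term $\operatorname{Dom}\beta^*$ may be added to $R(\omega)$ without changing Theorem 1. In $G_n$, replace $a+q$ by $a+q+r$ with $|r|\le n$ and $\beta^*(r)\le n$. Only constants change in the proof that i) implies ii), and the converse implications hold a fortiori.

(3) A semigroup $\mathcal S_t$ of nonexpansive maps of a closed convex subset of a Hilbert space has a common fixed point as soon as one orbit $\mathcal S_t\xi_0$ is bounded (Browder (1965)). Indeed, $\xi\mapsto\limsup_t|\mathcal S_t\xi_0-\xi|^2$ is continuous and strongly convex, and no $\mathcal S_s$ increases it. Its unique minimizer is therefore fixed. The common fixed points of $S(t)$ are the zeros of $T$.

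(4) As $s\to0$, $(I+sT)^{-1}$ converges pointwise to the projection onto $K$, which is the resolvent of $N_K$. Pointwise convergence of the resolvents implies uniform convergence of the solutions on bounded intervals. See Brézis (1973), Theorems 2.2 and 3.16.

(5) We use Theorem 1.5 of Hairer–Mattingly–Scheutzow (2011), with mutually singular probabilities at distance one. Suppose that (20) holds. Suppose also that, for some $t>\kappa^{-1}\log C$, the distance $\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}$ is bounded away from $1$ for $x,y$ in each sublevel set of $\Psi$. Then there is a unique invariant probability $\mu$, and $\|P_t(x,\cdot)-\mu\|_{TV}\le C'(1+\Psi(x))e^{-\kappa't}$ for some $C',\kappa'>0$.
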